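# Sharp Weights for Weighted Sparse Approximation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted sparsity of Rauhut and Ward allows a function of $d$ variables to be approximated from a number of random samples that is nearly linear in its weighted sparsity $s$. Weighted $\ell_1$ minimization and Iterative Hard Weighted Thresholding (IHWT), however, both scan a dictionary of $d^{\Theta(\log s)}$ atoms. We ask which weights allow the same sample size in time polynomial in $d$ and $s$.

The answer depends on how strongly the samples may be correlated. Suppose that they come in families whose members copy each coordinate of a random center with probability at most $\tau$. For any product basis whose univariate factors have sup norms $K_n$, we show that the weights $w_n^2=(1-\tau+\tau K_n^2)/\tau^2$ suffice. With these weights, a version of IHWT approximates every square integrable function to within a factor $1+\varepsilon$ of its best weighted $s$-term error, in polynomial time and from nearly linearly many samples.

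On the Boolean cube these weights are exactly the smallest possible for statistical query algorithms, and we determine the sample exponent for all smaller weights. For Legendre polynomials we locate the critical scale of the weights up to a constant factor. As an application, any fixed $\tau>0$ gives the best $s$-term rate for holomorphic functions of unknown anisotropy in polynomial time.

## 1 Introduction

A smooth function of many variables is often well approximated by a few atoms from a very large product basis, and atoms of low order are more likely to be needed than atoms of high order. Rauhut and Ward [18] encoded this preference by weights. If each weight is at least the sup norm of its atom, then weighted $\ell_1$ minimization needs only $s$ independent samples, up to logarithmic factors, where $s$ is the weighted sparsity.

Jo [14] introduced IHWT as a cheaper alternative to $\ell_1$ minimization, and asked whether it should be run with different weights. In high dimension neither method is efficient. For tensor Legendre polynomials in $d\ge s$ variables, $d^{\Theta(\log s)}$ atoms fit within the budget $s$, and one gradient step visits all of them. Adcock, Brugiapaglia, Dexter and Moraga [1] meet this obstacle in their algorithms for holomorphic functions and ask whether the cost can be reduced.

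Faster methods are known when one controls the sample points. The search through prefixes goes back to Goldreich and Levin [13] and Kushilevitz and Mansour [17]; see [4, 6] for the Fourier basis in high dimension. General bounded product bases are treated in [7, 8, 16]. The guarantee of Choi, Iwen and Volkmer [8] is uniform over functions, but its sample size is cubic in the number of terms, linear in $d$, and involves the fourth power of a common bound for the atoms.

On the Boolean cube, less control is enough. Bshouty and Feldman [5] and Kalai, Samorodnitsky and Teng [15] find large coefficients of logarithmic degree from polynomially many samples of slightly biased product distributions.

We measure the available control by a number $\tau\in[0,1]$. The value $\tau=0$ means independent samples, and $\tau=1$ means freely chosen points. Our contributions are the following.

1. For every $\tau>0$ and every product basis, we give explicit weights for which the best weighted sparse approximation problem can be solved to within a factor $1+\varepsilon$, in polynomial time and from $\widetilde O(s/\varepsilon^2)$ nonadaptive samples (Theorem 3.1). No decay of the remaining coefficients is assumed. For $\tau=1$ these are the weights of Rauhut and Ward. For $\tau\le1/3$ the samples are just noisy copies of random points.
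2. We show that these weights are sharp on the Boolean cube. If each active variable has weight $w>1$, our algorithm uses $s^{\max\{1,\kappa\}+o(1)}$ samples, where
$$\kappa=\frac{\log(1/\tau)}{\log w}.$$
Linearly many samples are always necessary, and with any exponent below $\kappa$ a statistical query algorithm needs $d^{\Omega(\log s)}$ queries (Theorem 4.1 and Corollary 4.2). Exhaustive search has exponent $1$ for every $w$. In this model, therefore, efficient algorithms require larger weights than exhaustive ones.
3. For any fixed $\tau>0$, we attain the rate $s^{1/2-1/p}$ for holomorphic functions in polynomial time, without knowing which variables are important (Theorem 4.5).

Section 2 fixes the notation and the sampling model. Section 3 presents the algorithm and its guarantee. Section 4 treats the choice of weights, the projection and the application.

## 2 Weighted Sparsity and Weak Sampling

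Let $(X,\mu)$ be a standard Borel probability space. Let $\psi_0=1,\psi_1,\psi_2,\dots$ be a finite or countable real orthonormal system with $K_n=\sup|\psi_n|<\infty$. The sequence $K_n$ may be unbounded. Fix weights $w_0=1$ and $w_n\ge1$. For $\nu\in\mathbb N_0^d$, put
$$
\phi_\nu(x)=\prod_{j=1}^d\psi_{\nu_j}(x_j),\qquad \omega_\nu=\prod_{j=1}^d w_{\nu_j},\qquad \omega(S)=\sum_{\nu\in S}\omega_\nu^2 .
$$
The variables in $\operatorname{supp}\nu$ are called *active*. We write $\|\cdot\|$ for the norm of $L^2(\mu^d)$, and $c_\nu(f)=\langle f,\phi_\nu\rangle$.

Following [18], an expansion is *$(\omega,s)$-sparse* if its support $S$ satisfies $\omega(S)\le s$. The best approximation error is
$$
\sigma_s(f)=\min_{\omega(S)\le s}\Big\|f-\sum_{\nu\in S}c_\nu(f)\phi_\nu\Big\|.
$$
Only the indices in $I=\{\nu:\omega_\nu^2\le s\}$ can occur in $S$. Set
$$
k=\max_{\nu\in I}|\operatorname{supp}\nu|,\qquad D=d\cdot\#\{n\ge1:w_n^2\le s\},
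$$
and assume $1\le D<\infty$. Then $|I|\le(D+1)^k$. If the weights $w_1,w_2,\dots$ are bounded away from $1$, then $k=O(\log s)$.

Two examples recur.

* *The Boolean cube.* Here $\mu$ is uniform on $\{\pm1\}$, $\psi_1(x)=x$, $K_1=1$ and $D=d$.
* *Legendre polynomials.* Here $\mu$ is uniform on $[-1,1]$ and $K_n=\sqrt{2n+1}$. If $w_n\ge K_n$, then $D\le ds$.

We will use a weighted Stechkin inequality, in the spirit of [18]. If $f=\sum c_\nu\phi_\nu$ and $0<p<2$, then
$$
\sum_\nu|c_\nu|^p\omega_\nu^{2-p}\le M^p\quad\Longrightarrow\quad\sigma_s(f)\le Ms^{1/2-1/p}.\tag{1}
$$
Indeed, let $\theta=Ms^{-1/p}$. The indices with $|c_\nu|>\theta\omega_\nu$ have total weight at most $\theta^{-p}M^p=s$. The others have energy at most $\theta^{2-p}M^p$.

**Definition 2.1 (Weak sampling).** A product measure $\rho=\bigotimes_j\rho_j$ is *$\tau$-weak* if $\rho_j\ge(1-\tau)\mu$ for every $j$.

Our lower bounds allow arbitrary $\tau$-weak measures. Our algorithm uses only the following ones.

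**Definition 2.2 (Families).** Let $J\subseteq[d]$. To draw a *family with coupled set $J$*, first draw a center $y\sim\mu^d$. Then draw the members independently from
$$
\rho_y=\bigotimes_{j\in J}\big((1-\tau)\mu+\tau\delta_{y_j}\big)\otimes\bigotimes_{j\notin J}\mu .
$$
We observe the center, the members, and the values of $f$ at the members.

Each member has marginal law $\mu^d$, so sampling makes sense for any $f\in L^2(\mu^d)$. Arithmetic operations, draws from $\mu$, and evaluations of $\psi_n$ and of point masses of $\mu$ have unit cost.

**Remark 2.3.** In Section 3, $f$ may depend on one further coordinate, taken from any probability space, that carries no atoms and is never coupled. The proofs are unchanged, with all norms including this coordinate. This covers random measurement noise.

## 3 Weighted Thresholding Without the Matrix: In Theory

### 3.1 Intuition and Background

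One step of IHWT needs the large coefficients of the residual $r$. Any particular coefficient is easy to estimate: $u$ independent samples give $c_\nu(r)$ to accuracy about $\omega_\nu\|r\|/\sqrt u$. The difficulty is to decide which coefficients to estimate.

Correlation between samples helps. Take $r=c\,x_1\cdots x_k$ on the cube, and a family in which every variable is coupled. Within that family, the coefficient of $x_1\cdots x_\ell$ is $c\,\tau^{k-\ell}y_{\ell+1}\cdots y_k$. So an atom leaves a trace on each of its restrictions, weakened by a factor $\tau$ for each missing variable. If the weight per variable is $1/\tau$, the weighted threshold falls at exactly the same rate. We can then hope to grow the atom one variable at a time.

For a general residual, traces may cancel for most centers, and may be weak when they do appear. We will show that their strength is always large enough *on average*. A trace that is rarely present must therefore be strong, and many small families will detect it. A trace that is always weak must be present often, and a few large families will detect it. Family sizes that follow a power law cover these cases, and all those in between, at logarithmic cost. This way of dividing a budget among scales is familiar from Levin's work in cryptography. Random centers were used as anchors in [16].

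### 3.2 Extension of IHWT to Very Large Dictionaries

Fix $0<\tau\le1$ and assume
$$
w_n^2\ge\frac{1-\tau+\tau K_n^2}{\tau^2}\qquad(n\ge1).\tag{2}
$$
Since $K_n\ge1$, the choice $w_n=K_n/\tau$ satisfies (2). Conversely, (2) gives $w_n^2\ge K_n^2/\tau$. Hence $w_n\ge K_n$ always, and $w_n\ge K_n/(1-\tau)$ when $\tau\le1/3$.

Let $\varepsilon,\delta\in(0,1]$, and let $T\ge1$ be the number of iterations. Let $u$ be the least power of two with $u\ge900s/\varepsilon^2$, and put $L=\ln(4TsD/(\varepsilon\delta))$.

All expectations are estimated by a median of means. By the inequalities of Chebyshev and Hoeffding, $O(L/\gamma^2)$ independent copies of a variable $Y$ give $\mathbb EY$ to within $\gamma(\mathbb EY^2)^{1/2}$, with failure probability $e^{-CL}$. Here $C$ can be any fixed constant.

**Test functions.** Given a coupled set $J$, call an index $v$ *admissible* if $\tau\le1/3$ or if $\operatorname{supp}v\cap J=\emptyset$. For an admissible $v$ and a center $y$, define
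$$
\chi_v(x)=\prod_{j\in\operatorname{supp}v}\psi_{v_j}(x_j)h_j(x_j),\qquad h_j=\frac{d\mu}{d\rho_{y,j}},\qquad b_v(y)=\int r\chi_v\,d\rho_y .
$$
Here $h_j=1$ if $j\notin J$. If $j\in J$, then $h_j$ equals $1/(1-\tau)$ away from $y_j$ and is no larger at $y_j$. In both cases,
$$
K_{v_j}\sup h_j\le w_{v_j}\qquad(j\in\operatorname{supp}v).\tag{3}
$$

**Filter$(r,J,\mathcal C)$.** The input $\mathcal C$ is a list of admissible indices. Let $\lambda$ be a sufficiently large constant multiple of $L$. For each $t\in\{1,2,4,\dots,2u\}$:

* draw $\lceil4u\lambda/t\rceil$ families with coupled set $J$, each of size $O(tL)$;
* within each family, estimate $b_v(y)/\omega_v$ for all $v\in\mathcal C$;
* within each family, mark the $4t$ indices whose estimates have the largest modulus, or all indices if there are fewer.

Return the marked indices.

**Search$(r)$ for $\tau\le1/3$.** Put $\mathcal K_0=\{0\}$. For $\ell=1,\dots,k$, let $\mathcal C_\ell$ consist of the indices in $I$ obtained from an index of $\mathcal K_{\ell-1}$ by activating one new variable, with any nonzero degree. Put $\mathcal K_\ell=\mathrm{Filter}(r,[d],\mathcal C_\ell)$. Return $\bigcup_{\ell=0}^k\mathcal K_\ell$.

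**Search$(r)$ for $\tau>1/3$.** Assign the variables independently and uniformly to blocks $B_1,\dots,B_{k^2}$, and put $\mathcal K_0=\{0\}$. For $\ell=1,\dots,k^2$, let $\mathcal C_\ell$ consist of $\mathcal K_{\ell-1}$ and its extensions in $I$ by one variable of $B_\ell$. Put
$$\mathcal K_\ell=\mathrm{Filter}\Big(r,\bigcup_{i>\ell}B_i,\mathcal C_\ell\Big).$$
Repeat the whole procedure $O(L)$ times, and return the union of the final lists.

**The iteration.** Let $\widetilde H_{\omega,u}$ be the surrogate thresholding operator of [14, 18]. It sorts a vector $q$ by decreasing $|q_\nu|/\omega_\nu$ and keeps the longest initial segment of weight at most $u$.

Let $H^\gamma_{\omega,s}(z)$ be a restriction $z_U$ with
$$
\omega(U)\le s,\qquad\|z-z_U\|_2^2\le(1+\gamma)\min_{\omega(S)\le s}\|z-z_S\|_2^2 .\tag{4}
$$
Section 4.2 shows how to compute it.

Start from $a^0=0$. Given $a^i$, let $f_i=\sum_\nu a^i_\nu\phi_\nu$ and $r=f-f_i$. For each $\nu\in\mathrm{Search}(r)$, estimate $c_\nu(r)$ from $O(uL)$ families of size one, that is, from independent samples. Let $q^i$ be the vector of these estimates, extended by zero. Set
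$$
a^{i+1}=H^{s/u}_{\omega,s}\big(a^i+\widetilde H_{\omega,u}(q^i)\big).\tag{5}
$$

Each call uses new families. Their sizes and coupled sets do not depend on $f$, so all sample points can be drawn in advance.

### 3.3 Performance Guarantees

We use the following conventions.

1. $\widetilde O$ hides fixed powers of $k$ and $L$.
2. *With high probability* means with failure probability at most $e^{-CL}$, for a constant $C$ as large as we wish. Only $e^{O(L)}$ events occur in the analysis, so a union bound makes the total failure probability at most $\delta$.
3. For $r\neq0$, an index $\nu\in I$ is *heavy* if $|c_\nu(r)|\ge\omega_\nu\|r\|/\sqrt u$. By Bessel's inequality, the heavy indices have total weight at most $u$.

**Theorem 3.1.** *Suppose that (2) holds, and let $f\in L^2(\mu^d)$. The iteration (5) uses*
$$
O\big(T\varepsilon^{-2}s\,k^2L^4\big)
$$
*nonadaptive samples from $\tau$-weak measures, and $\widetilde O(T\varepsilon^{-6}s^2D)$ operations. Its output $f_T$ is $(\omega,s)$-sparse, and with probability at least $1-\delta$,*
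$$
\|f-f_T\|\le(1+\varepsilon)\sigma_s(f)+2^{-T}\|f\|.\tag{6}
$$
*The implied constants are absolute.*

The guarantee holds for each fixed $f$. A bound in terms of the $L^2$ tail alone cannot hold for all $f$ simultaneously with few measurements [9].

Bound (6) implies an error bound of the form used in [14, 18]. Let $f=\sum c_\nu\phi_\nu$ and $\omega(S)\le s$. Applying (1) with $p=1$ to the part of $f$ outside $S$ gives
$$
\sigma_{2s}(f)\le s^{-1/2}\sum_{\nu\notin S}\omega_\nu|c_\nu|.
$$
The hypothesis $s\ge2\|\omega\|_\infty^2$ of [14] is not needed.

#### 3.3.1 Performance Guarantees: Finding the Heavy Atoms

Fix $r\ne0$ and $J$. For admissible $v$, put
$$
N(y)^2=\int r^2\,d\rho_y,\qquad Z_v(y)=\frac{b_v(y)^2}{\omega_v^2N(y)^2},
$$
with $Z_v(y)=0$ when $N(y)=0$. Since $\mathbb EN^2=\|r\|^2$, the quantity $N$ is almost surely finite.

Part (c) of the next lemma is the averaging statement announced in Section 3.1.

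**Lemma 3.2.**

*(a) $|\chi_v|\le\omega_v$.*

*(b) $\sum_vZ_v(y)\le1$, where the sum is over admissible indices.*

*(c) Suppose that $\nu$ agrees with $v$ on $\operatorname{supp}v$, and that its other active variables lie in $J$. Then*
$$
\mathbb E_yZ_v(y)\ge\frac{c_\nu(r)^2}{\omega_\nu^2\|r\|^2}.
$$

*Proof.* Part (a) follows from (3).

For (b), note that $\int\psi_nh_j\,d\rho_{y,j}=\int\psi_n\,d\mu=0$ for $n\ge1$. Test functions with different sets of active variables are therefore orthogonal in $L^2(\rho_y)$. For a finitely supported vector $(e_v)$, (3) gives
$$
\int\Big(\sum_ve_v\chi_v\Big)^2d\rho_y=\sum_{A\subseteq[d]}\int\Big(\sum_{\operatorname{supp}v=A}e_v\phi_v\Big)^2\prod_{j\in A}h_j\,d\mu^d\le\sum_v\omega_v^2e_v^2 .
$$
Take $e_v=b_v/\omega_v^2$ on a finite set of indices, and let $B=\sum b_v^2/\omega_v^2$ over that set. The Cauchy–Schwarz inequality gives $B\le N\sqrt B$, which proves (b).

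For (c), let $A=\operatorname{supp}\nu\setminus\operatorname{supp}v$. We have $b_v(y)=\int r\phi_v\,d\rho'_y$, where $\rho'_y$ is $\rho_y$ with its marginals on $\operatorname{supp}v$ replaced by $\mu$.

Draw $y\sim\mu^d$, and then draw $x$ from either $\rho_y$ or $\rho'_y$. In both cases $x\sim\mu^d$, and the pairs $(x_j,y_j)$ are independent. For $j\in A$, the conditional law of $y_j$ given $x$ is $(1-\tau)\mu+\tau\delta_{x_j}$. Conditioning on $x$, we obtain
$$
\mathbb E\big[b_v(y)\phi_{\nu-v}(y)\big]=\tau^{|A|}\,\mathbb E\big[r(x)\phi_v(x)\phi_{\nu-v}(x)\big]=\tau^{|A|}c_\nu(r).
$$
In the same way, using (2),
$$
\mathbb E\big[N(y)^2\phi_{\nu-v}(y)^2\big]=\mathbb E\Big[r(x)^2\prod_{j\in A}\big(1-\tau+\tau\psi_{\nu_j}(x_j)^2\big)\Big]\le\tau^{2|A|}\omega_{\nu-v}^2\|r\|^2 .
$$
Since $|b_v|=\omega_v\sqrt{Z_v}\,N$, the Cauchy–Schwarz inequality now gives
$$
\tau^{|A|}|c_\nu(r)|\le\omega_v(\mathbb EZ_v)^{1/2}\,\tau^{|A|}\omega_{\nu-v}\|r\|.
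$$
Finally, $\omega_v\omega_{\nu-v}=\omega_\nu$. ∎

**Lemma 3.3.** *Suppose $|\mathcal C|=e^{O(L)}$. Filter uses $O(uL^3)$ samples and returns $O(uL^2)$ indices. With high probability, these include every $v\in\mathcal C$ with $\mathbb EZ_v\ge1/u$.*

*Proof.* There are $O(L)$ values of $t$. Each contributes $O(u\lambda L)$ samples and $O(u\lambda)$ marks. This proves the two counts.

By Lemma 3.2(a), the variable $r\chi_v/\omega_v$ has second moment at most $N(y)^2$ under $\rho_y$. With high probability, every estimate in every family of scale $t$ therefore has error at most $N(y)/(4\sqrt t)$.

Suppose that such a family has $Z_v(y)\ge1/t$. The estimate for $v$ has modulus at least $3N(y)/(4\sqrt t)$. Any $v'$ with an estimate at least this large has $Z_{v'}(y)\ge1/(4t)$. By Lemma 3.2(b), there are at most $4t$ such indices. Hence $v$ is marked.

It remains to show that such a family exists when $\mathbb EZ_v\ge1/u$. Let $\pi_t=\mathbb P(Z_v\ge1/t)$. If $1/(2u)\le Z_v\le1$, then the least scale $t$ with $Z_v\ge1/t$ satisfies $1/t\ge Z_v/2$. Therefore
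$$
\sum_t\frac{\pi_t}{t}\ge\frac12\,\mathbb E\big[Z_v\mathbf 1_{\{Z_v\ge1/(2u)\}}\big]\ge\frac12\Big(\frac1u-\frac1{2u}\Big)=\frac1{4u}.
$$
The centers are independent, so the probability that no family qualifies is at most
$$\exp\Big(-4u\lambda\sum_t\pi_t/t\Big)\le e^{-\lambda}.$$
A union bound over $v$ completes the proof. ∎

**Proposition 3.4.** *Search$(r)$ uses $O(uk^2L^4)$ values of $r$ and $\widetilde O(u^2D)$ operations. It returns $\widetilde O(u)$ indices, which with high probability include every heavy index.*

*Proof.* In both versions of Search, all candidates are admissible. Each list has $O(uL^2D)$ elements and is independent of the families used to filter it. Thus Lemma 3.3 applies to every call. Let $\nu$ be heavy.

Suppose $\tau\le1/3$. By Lemma 3.2(c), every restriction $v$ of $\nu$ to a subset of its active variables has $\mathbb EZ_v\ge1/u$. By induction on $\ell$, each restriction with $\ell$ active variables belongs to $\mathcal C_\ell$, and hence to $\mathcal K_\ell$. In particular, $\nu$ is returned.

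Suppose $\tau>1/3$. The active variables of $\nu$ fall in distinct blocks with probability at least $1-\binom k2/k^2\ge1/2$. With high probability, this happens in at least one repetition. In that repetition, let $v^\ell$ be the restriction of $\nu$ to $B_1\cup\dots\cup B_\ell$. If $v^{\ell-1}\in\mathcal K_{\ell-1}$, then $v^\ell\in\mathcal C_\ell$. The remaining active variables of $\nu$ are coupled at this stage, so Lemmas 3.2(c) and 3.3 give $v^\ell\in\mathcal K_\ell$. Again $\nu$ is returned.

There are $O(k^2L)$ calls to Filter. Each evaluates $O(uL^2D)$ test functions, with at most $k$ factors, at $O(uL^3)$ points. This gives the stated costs. ∎

#### 3.3.2 Performance Guarantees: Convergence to a Neighborhood

*Proof of Theorem 3.1.* Let $c=(c_\nu(f))_{\nu\in I}$ and $\sigma=\sigma_s(f)$, and let $S$ be an optimal support.

Condition on the iterations before the $i$th, and let $r=f-f_i$. If $r=0$, all estimates vanish almost surely and the iterate stays fixed. So assume $r\ne0$. Since $f_i$ is $(\omega,s)$-sparse, we have $\sigma\le\|r\|$. Put $\theta=\|r\|/\sqrt u$.

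*The gradient step.* Since $|\phi_\nu|\le\omega_\nu$, the estimates on the returned list have error at most $\theta\omega_\nu$ with high probability. By Proposition 3.4, the indices off the list are not heavy. Hence
$$
|q^i_\nu-c_\nu(r)|\le\theta\omega_\nu\qquad(\nu\in I).
$$
Every index with $|q^i_\nu|>2\theta\omega_\nu$ is heavy. These indices come first in the sorted order and have total weight at most $u$, so $\widetilde H_{\omega,u}$ keeps them. The vector $z=a^i+\widetilde H_{\omega,u}(q^i)$ therefore satisfies
$$
|z_\nu-c_\nu|\le3\theta\omega_\nu\quad(\nu\in I),\qquad\omega(\operatorname{supp}z)\le2u.\tag{7}
$$

*The projection.* Write $a^{i+1}=z_U$. By (7),
$$\|z-z_S\|_2\le\sigma+3\theta\sqrt{2u}\le6\|r\|.$$
So (4), with $\gamma=s/u$, gives
$$
\|z_{S\setminus U}\|_2^2\le\|z_{U\setminus S}\|_2^2+36s\theta^2 .
$$
Take square roots and apply (7) on $S\setminus U$ and on $U\setminus S$. This yields
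$$
\|c_{S\setminus U}\|_2\le\|c_{U\setminus S}\|_2+\Delta,\qquad\Delta=12\theta\sqrt s .
$$
Also $\|c_{U\setminus S}\|_2\le\sigma$. By orthonormality,
$$
\begin{aligned}
\|f-f_{i+1}\|^2&=\sigma^2+\|c_{S\setminus U}\|_2^2-\|c_{U\setminus S}\|_2^2+\|(z-c)_U\|_2^2\\
&\le\sigma^2+2\sigma\Delta+\Delta^2+9s\theta^2\\
&\le(\sigma+15\theta\sqrt s)^2 .
\end{aligned}
$$
Since $15\sqrt{s/u}\le\varepsilon/2$, we have shown that
$$
\|f-f_{i+1}\|\le\sigma+\frac\varepsilon2\|f-f_i\|.
$$
Iterating this inequality and using $(1-\varepsilon/2)^{-1}\le1+\varepsilon$ proves (6).

*The cost.* The sample count follows from Proposition 3.4. Generating a point and evaluating $f_i$ there costs $O(d+sk)$. Each gradient estimate costs $\widetilde O(u^2)$. By Lemma 4.4 below, each projection costs $\widetilde O(u^3/s)$. Together with the cost of Search, this is $\widetilde O(\varepsilon^{-6}s^2D)$ per iteration. ∎

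**Remark 3.5.** If Search is replaced by the full list $I$, this proof needs only $w_n\ge K_n$. It then gives (6) from $\widetilde O(Ts/\varepsilon^2)$ independent samples, with the failure probability of each estimate reduced by the factor $|I|\le(D+1)^k$. The running time becomes proportional to $|I|$. Thus the dependence on $\tau$ in (2) serves only to make the algorithm fast.

## 4 Weighted Thresholding Without the Matrix: In Practice

### 4.1 Choosing the Weights

Smaller weights give a richer model at the same budget, so one would like to know how far (2) can be lowered. We first answer this in the statistical query model [3, 11], which describes algorithms that see the data through averages of Monte Carlo accuracy. Thresholding methods, including (5), use the data through such averages.

Let $f$ take values in $\{\pm1\}$. A *$\tau$-weak query* consists of two objects.

* A distribution of pairs $(i,x)$ such that, given $i$, the point $x$ has a $\tau$-weak product law. The tag $i$ may, for example, specify a family and its center.
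* A function $q(i,x,\xi)\in[0,1]$.

Let $P=\mathbb Eq(i,x,f(x))$. The oracle with *sample parameter $m$* may return any number within
$$
\max\big\{1/m,\sqrt{P(1-P)/m}\big\}
$$
of $P$. This is the oracle VSTAT$(m)$ of [11], except that the algorithm may choose a new distribution for each query.

**Theorem 4.1.** *Let $0\le\tau<1$. Suppose that $g=\sum_{n\ge1}g_n\psi_n$ takes values in $\{\pm1\}$ and that*
$$
H=\sum_{n:\,g_n\ne0}g_n^2\ln\frac{w_n^2}{g_n^2}\in(0,\infty).
$$
*Put $\kappa=2\ln(1/\tau)/H$, with $\kappa=\infty$ if $\tau=0$. For each $\kappa'<\kappa$ there is $c>0$ such that the following holds for all large $s$ and all $d\ge s$.*

*Suppose that an algorithm makes adaptive $\tau$-weak queries with sample parameter $1\le m\le s^{\kappa'}$. Suppose that, for every $\pm1$-valued $f$, it returns $\hat f$ with*
$$
\|f-\hat f\|\le2\sigma_s(f)+\tfrac14\|f\|\tag{8}
$$
*with probability at least $2/3$. Then it makes at least $d^{c\ln s}$ queries.*

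*Proof.* Choose $\beta\in(0,1)$ with $(1-\beta)\kappa H/(H+\beta)>\kappa'$, and put $h=\lfloor\ln s/(H+\beta)\rfloor$. For each $A\subseteq[d]$ of size $h$, let
$$f_A(x)=\prod_{j\in A}g(x_j).$$
These functions are orthonormal in $L^2(\mu^d)$.

*Each $f_A$ is nearly sparse.* Let $c_\nu$ be its coefficients. The set $S=\{\nu:\omega_\nu^2\le sc_\nu^2\}$ has weight at most $s$. Draw $\nu$ with probability $c_\nu^2$. Then $\ln(\omega_\nu^2/c_\nu^2)$ is a sum of $h$ independent, identically distributed, nonnegative variables of mean $H$. By the law of large numbers, $\nu\in S$ with probability tending to $1$.

So $\sigma_s(f_A)\le1/8$ for large $s$. An output satisfying (8) is then within $1/2$ of $f_A$. Since distinct $f_A$ are at distance $\sqrt2$, the output determines $A$.

*A large, nearly uncorrelated collection.* A given $h$-set meets at most a fraction $(h^2/d)^{\beta h}$ of all $h$-sets in more than $\beta h$ points. A greedy choice thus gives a collection $\mathcal A$ of at least $(d/h^2)^{\beta h}$ sets whose pairwise intersections have size at most $\beta h$.

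Fix a query. Let $\mathbb E_0$ denote expectation when $(i,x)$ has the queried law and $\xi$ is an independent uniform sign. If $\rho_j\ge(1-\tau)\mu$, then $|\int g\,d\rho_j|\le\tau$. Hence, for distinct $A,A'\in\mathcal A$ and large $s$,
$$
|\mathbb E_0f_Af_{A'}|\le\tau^{|A\triangle A'|}\le\tau^{2(1-\beta)h}\le\frac1{4m}.\tag{9}
$$

*Each query excludes few sets.* Here we follow the argument of [11]. Let $P_0=\mathbb E_0q$ and $V=P_0(1-P_0)$. Let $P_A$ be the value of the query when $f=f_A$. Then
$$
P_A-P_0=\mathbb E_0\big[(q-P_0)\,\xi f_A(x)\big],\qquad\mathbb E_0(q-P_0)^2\le V .
$$
Let $\mathcal B$ consist of those $A\in\mathcal A$ for which $P_0$ is not a valid answer. If $V=0$, then $\mathcal B$ is empty. Otherwise, each $A\in\mathcal B$ satisfies
$$
V\le P_A(1-P_A)+|P_A-P_0|\le2m(P_A-P_0)^2 .
$$
Summing over $\mathcal B$ and using the Cauchy–Schwarz inequality with (9), we get
$$
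|\mathcal B|\sqrt{\frac V{2m}}\le\sum_{A\in\mathcal B}|P_A-P_0|\le\sqrt V\Big(|\mathcal B|+\frac{|\mathcal B|^2}{4m}\Big)^{1/2}.
$$
Therefore $|\mathcal B|\le4m$.

Let the oracle answer $P_0$ whenever this is valid, and fix the algorithm's randomness. After $Q$ queries, all but $4mQ$ members of $\mathcal A$ have produced the same transcript. The output on that transcript is correct for at most one of them. Averaging over the randomness gives
$$4mQ+1\ge\tfrac23|\mathcal A|.$$
Since $h=\Theta(\ln s)$, $h^2\le\sqrt d$ and $m\le d^{\kappa'}$, the claim follows. ∎

**Corollary 4.2.** *Fix $0<\tau<1$, and let $s\le d\le s^{O(1)}$.*

*(a) On the Boolean cube with a fixed weight $w>1$, put $\kappa=\log(1/\tau)/\log w$. Guarantee (8) can be achieved in polynomial time from $s^{\max\{1,\kappa\}+o(1)}$ $\tau$-weak samples. Every algorithm that achieves it for all $f\in L^2$ needs $\Omega(s)$ samples. Every statistical query algorithm that makes polynomially many queries needs sample parameter $s^{\kappa-o(1)}$. The critical weight is therefore exactly $w=1/\tau$.*

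*(b) For Legendre polynomials, let $w_n=\alpha\sqrt{2n+1}$ with $\alpha\ge1$. If $\alpha\ge1/\tau$, nearly linearly many samples suffice in polynomial time. There is an absolute $c_0>0$ such that, if $\alpha<c_0/\tau$, polynomially many statistical queries require sample parameter $s^{1+\Omega(1)}$.*

*Proof.* (a) For $\kappa\le1$, Theorem 3.1 applies directly. For $\kappa>1$, any $S$ with $\omega(S)\le s$ satisfies $\sum_{\nu\in S}\omega_\nu^{2\kappa}\le s^\kappa$. So we apply Theorem 3.1 with weight $w^\kappa=1/\tau$ and budget $s^\kappa$.

For the linear lower bound, note that all linear functions of $n=\lfloor s/w^2\rfloor$ given variables are $(\omega,s)$-sparse. Give such a function independent standard Gaussian coefficients. After at most $n/2$ evaluations, the conditional law is still standard Gaussian in at least $n/2$ directions. So (8) fails with probability tending to $1$.

The last lower bound is Theorem 4.1 with $g(x)=x$ and $H=2\ln w$.

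(b) The upper bound is Theorem 3.1. For the lower bound, take $g(x)=\operatorname{sign}x$. The classical Legendre polynomials satisfy
$$\int_0^1P_n=\frac{P_{n-1}(0)-P_{n+1}(0)}{2n+1}=O(n^{-3/2}),$$
so $g_n=O(1/n)$. Hence $H=2\ln\alpha+H_0$ for a finite absolute constant $H_0$. Theorem 4.1 has $\kappa>1$ when $\alpha<e^{-H_0/2}/\tau$. ∎

Statistical query bounds do not cover every algorithm. For example, Gaussian elimination learns an exact parity. Under the usual hardness assumption for noisy parities, a qualitative form of the lower bound holds for all algorithms that tolerate noise.

The assumption is that for each $C$ there is $K$ with the following property: a parity of $K$ among $n$ uniform bits, with labels flipped with probability $1/400$, cannot be identified in time $O(n^C)$ with probability $1/2$. See [19] for algorithms for this problem.

**Proposition 4.3.** *Under this assumption, for every $C$ there is $\kappa_0$ such that the following holds. On the cube with $\log(1/\tau)/\log w>\kappa_0$, no algorithm that samples from adaptively chosen $\tau$-weak measures outputs, in time $(ds)^C$, a list of coefficients that satisfies (8) with probability $2/3$ for all noisy functions as in Remark 2.3.*

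*Proof.* Take $K$ corresponding to the exponent $3C+3$, and let $\kappa_0=2K(3C+1)$. Write $\kappa=\log(1/\tau)/\log w$. Given an instance on $n$ bits, let $h$ be least with $s:=w^{2Kh}\ge n$. Replace each bit by a group of $h$ variables, so that $d=nh$. Since $s=O(n)$, the algorithm requests $O(n^{3C})$ samples.

To simulate a sample from a $\tau$-weak measure $\rho$, take a new parity example. Draw each group from $\rho$, conditioned on its product being the corresponding bit, and keep the label. Under $\rho$, each such product has mean at most $\tau^h\le n^{-\kappa/(2K)}$ in modulus. The total variation error of the whole simulation is therefore $O(n^{3C+1-\kappa/(2K)})=o(1)$.

The simulated function is a noisy parity of $Kh$ variables. This parity has weight $s$, so $\sigma_s(f)\le0.1$. An output satisfying (8) is within $0.55$ of the parity, and its largest coefficient identifies the secret. The total time is $O(n^{3C+3})$, contradicting the assumption. ∎

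### 4.2 Approximate Projection

The exact projection was the main computational concern in [14]. Choosing the entries to discard is a minimization knapsack problem, which has a classical approximation scheme [12]. We include the short argument.

**Lemma 4.4.** *If $z$ has $n$ nonzero entries and $0<\gamma\le1$, then a set $U$ satisfying (4) can be found in $O(\gamma^{-1}n^2\log(2n))$ operations.*

*Proof.* Discarding entry $\nu$ costs $z_\nu^2$. Let $G_0\ge0$ be least such that the entries of cost greater than $G_0$ have total weight at most $s$. If $G_0=0$, keep every entry. Otherwise the optimal cost $G_*$ lies in $[G_0,nG_0]$.

For each $G\in\{G_0,2G_0,4G_0,\dots\}$ up to $2nG_0$, round all costs down to multiples of $\gamma G/(2n)$. Dynamic programming finds, for each rounded total cost up to $G$, the largest weight that can be discarded at that cost. This takes $O(n^2/\gamma)$ operations.

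When $G_*\le G\le2G_*$, a feasible solution of least rounded cost has true cost at most $G_*+\gamma G/2\le(1+\gamma)G_*$. Return the best feasible solution found. ∎

### 4.3 Power Law Decay: Holomorphic Functions

The main source of power law coefficients in high dimension is parametric differential equations [2, 10]. Let $\mu$ be uniform on $[-1,1]$. Let $\mathcal E_\varrho$ be the filled ellipse with foci $\pm1$ and semi-major axis $(\varrho+\varrho^{-1})/2$.

Given $b=(b_j)$ with $b_j\ge0$, write $f\in\mathcal H(b)$ if, whenever
$$
\sum_jb_j\Big(\frac{\varrho_j+\varrho_j^{-1}}2-1\Big)\le1,\tag{10}
$$
$f$ extends holomorphically to a neighborhood of $\prod_j\mathcal E_{\varrho_j}$ and has modulus at most $1$ on that product.

**Theorem 4.5.** *Fix $0<\tau\le1$ and let $s\ge2$. There is an algorithm that uses $s\cdot\operatorname{polylog}(sd/\delta)$ nonadaptive $\tau$-weak samples and $ds^3\cdot\operatorname{polylog}(sd/\delta)$ operations, and has the following property. For every $0<p<1$, every $b$ with $\|b\|_p\le1$ and every real $f\in\mathcal H(b)$, with probability at least $1-\delta$,*
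$$
\|f-\hat f\|\le C(p,\tau)\,s^{1/2-1/p}.
$$
*The algorithm does not know $p$, $b$, or the ordering of the entries of $b$. For infinitely many variables and nonincreasing $b$, the same holds with $d$ replaced by $s$ in the costs.*

*Proof.* Run (5) with $w_n=\sqrt{2n+1}/\tau$, $\varepsilon=1$ and $T=\lceil\log_2^2s\rceil$. By Theorem 3.1 and (1), it suffices to prove
$$
\sum_\nu|c_\nu|^p\omega_\nu^{2-p}\le C(p,\tau).\tag{11}
$$
We adapt the summability argument of [10], keeping the constant independent of $b$ and $d$.

The standard Legendre coefficient estimate (see [10] or [2, Chapter 3]) states the following. If $f$ is holomorphic near $\prod_j\mathcal E_{\varrho_j}$ and bounded by $1$ there, and all $\varrho_j\ge2$, then
$$
|c_\nu|\le\prod_{j\in\operatorname{supp}\nu}\pi\sqrt{2\nu_j+1}\;\varrho_j^{-\nu_j}.
$$
Consequently,
$$
|c_\nu|^p\omega_\nu^{2-p}\le\prod_{j\in\operatorname{supp}\nu}\pi\tau^{-2}(2\nu_j+1)\varrho_j^{-p\nu_j}.\tag{12}
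$$

Coefficients involving a variable with $b_j=0$ vanish, so we omit such variables. For the analysis, order $b$ decreasingly and put $a_j=b_j^p$. Then $\sum a_j\le1$, $a_j\le1/j$ and $\sum b_j\le1$. Define $B$, $t$ and $j_0$ by
$$B=10/\tau^2,\qquad t^{1-p}=2eB,\qquad j_0=\lceil2t\rceil.$$

Given $\nu$, let $n=\sum_{j>j_0}\nu_j$. Take $\varrho_j=2+\nu_j/(nb_j)$ for active $j>j_0$, and $\varrho_j=2$ otherwise. Then $\sum b_j(\varrho_j-1)\le2$, which implies (10).

Summing (12) over the first $j_0$ entries of $\nu$ contributes a factor that depends only on $p$ and $\tau$. It remains to sum over indices $\nu$ supported on $j>j_0$.

Let $M_\nu=n!/\prod_j\nu_j!$. Since $\prod_j(n/\nu_j)^{\nu_j}\le e^nM_\nu$, the right side of (12) is at most $(eB)^nM_\nu^pa^\nu$. Summing over indices of total degree $n$, Hölder's inequality gives
$$
\sum M_\nu^pa^\nu\le\Big(\sum M_\nu a^\nu\Big)^p\Big(\sum a^\nu\Big)^{1-p}\le\Big(t^{-n}\prod_{j>j_0}\frac1{1-ta_j}\Big)^{1-p}\le(2eB)^{-n}e^{2t}.
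$$
Here we used the multinomial theorem and $ta_j\le1/2$. Multiplying by $(eB)^n$ and summing over $n$ proves (11).

For infinitely many variables, take $d=\lceil s\rceil$ and treat the later variables as the extra coordinate of Remark 2.3. The disc of radius $1/b_j$ about any point of $[-1,1]$ lies in the ellipse with semi-major axis $1+1/b_j$. So Cauchy's estimate gives $|\partial_jf|\le b_j$ on the real cube.

By the Efron–Stein inequality, averaging out the later variables changes $f$ in norm by at most
$$\Big(\sum_{j>d}b_j^2\Big)^{1/2}\le d^{1/2-1/p}.$$
The averaged function satisfies (11). Hence $\sigma_s(f)\le C(p,\tau)s^{1/2-1/p}$ in this case as well. ∎

## 5 Conclusion and Future Directions

We have given a version of IHWT that solves the best weighted sparse approximation problem in any product basis, in polynomial time and from nearly linearly many weakly correlated samples. The weights in (2) have two roles. As in [18], they bound the atoms, which makes coefficients easy to estimate. They also compensate for the loss of signal when an active variable is omitted, which makes coefficients easy to find.

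The lower bounds show that the second role cannot be dropped. They are exact for statistical queries on the cube, tight up to a constant factor in the scale for Legendre weights, and qualitative and conditional for unrestricted algorithms.

We leave the following problems open.

1. What are the exact critical weights for a general basis? The sufficient condition (2) involves sup norms, while Theorem 4.1 involves an entropy.
2. Can the exponent in Corollary 4.2(a) be proved optimal for all polynomial time algorithms under a standard hardness assumption?
3. Can the running time be made nearly linear in $s$?
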